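# How Long Must an Odd Cycle Last? Double Integrator Consensus under Sensor Bias with Sampled and Quantized Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—Double integrators with biased relative position sensors can be calibrated from a graph that is non-bipartite for only a finite time. This article determines how long that time must be when measurements are sampled and uniformly quantized. We consider $n$ labelled agents with scalar positions, exact velocity sensors, and unlimited memory, message size and actuation. Messages cross one link per sample, and every link lasts at least $K\ge4$ samples. The least worst-case error in consensus and bias estimation, measured in quantization steps, has two thresholds, each located up to a constant factor. For deterministic controllers, the error is of order one until $K$ is of order $\sqrt{\log n}$. It is then $K^{-1+o(1)}$ until $K$ is of order $\log n/\log\log n$, and $\exp(-\Theta(K)\,n^{-\Theta(1/K)})$ afterwards. Randomization removes the first threshold but not the second. The lower bounds hold already for graphs that are always connected, contain a single cycle, and switch once.

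## I. Introduction

Consensus laws for double integrators act on relative positions, and an uncompensated bias in these measurements can make the network drift. On a fixed connected graph, arbitrary constant biases can be recovered exactly when the graph is non-bipartite [2]. Related constant inconsistencies in formation control are treated in [3].

Sinha, Srikant and Sinhmar [1] studied time-varying graphs. Their adaptive law stores an integral of the regressor, following the initial excitation method [4]. The excitation they assume requires an odd cycle in the union graph over an initial window, after which the graph may remain bipartite forever. They name more general measurement errors as a direction for further study.

We ask how short this window can be. Ideal sensors impose no limit, since one instant supplies the missing number. A digital sensor reports only a quantization cell, and the agents must move to learn more. Feedback can bisect the cell and gain one bit per sample [5], [6]. Open-loop dither, familiar from quantized consensus [7], gives an error inversely proportional to the number of samples. One might therefore expect a window of $K$ samples to leave an error exponentially small in $K$.

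This expectation fails in large networks. An agent does not know which of its links will prove essential, and it has only one position with which to probe them all. It can safely neglect a link only after seeing a cycle through it, which takes time.

For the model of Section III and large $n$, we obtain the following optimal worst-case errors. Here $c$ and $C$ are absolute constants.

| Dwell time | Deterministic | Randomized, in expectation |
|---|---|---|
| $4\le K\le c\sqrt{\log n}$ | $\Theta(1)$ | $\Theta(1/K)$ |
| $C\sqrt{\log n}\le K\le c\frac{\log n}{\log\log n}$ | $K^{-1+o(1)}$ | $\Theta(1/K)$ |
| $K\ge C\frac{\log n}{\log\log n}$ | $\exp(-\Theta(K)n^{-\Theta(1/K)})$ | $\exp(-\Theta(K)n^{-\Theta(1/K)})$ |

We know of no earlier lower bound on the length of the window. Relative to [1] and [2], the contributions are as follows.

- No window of fixed length lets a deterministic controller guarantee an error below half a quantization step in networks of all sizes. Any fixed smaller error needs $\Theta(\sqrt{\log n})$ samples.
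- Up to the second threshold, no controller improves on independent random dither by more than a constant factor.
- The single-link rate $\exp(-\Theta(K))$ is attainable only when $K=\Omega(\log n)$.
- The matching controllers need no excitation hypothesis, and the odd cycle may appear at unknown times and in pieces.

Several tools come from distributed computing. Graphs of large girth were used for locality lower bounds by Linial [8], and for sparse spanning subgraphs in [9]. Our controllers use short-cycle deletion [10] and forest decomposition [11].

Section II collects preliminaries, and Section III states the problem. Controllers are designed in Section IV, and lower bounds are proved in Section V. Section VI combines the two, and Section VII concludes.

## II. Preliminaries

### A. Notation

Logarithms are natural unless a base is shown, and $\log^*$ is the iterated logarithm. The letters $c,C$ denote positive absolute constants that may change between statements. For $x,\beta\in\mathbb R^n$ we use the seminorm

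$$\|(x,\beta)\|=\max\Big\{\max_{i,j}|x_i-x_j|,\ \max_j|\beta_j|\Big\}.$$

### B. Graph Theory

Graphs are simple and undirected, with vertices in $\mathcal V=\{1,\dots,n\}$, $n\ge3$. The *girth* is the length of a shortest cycle. Given $s\in\{-1,1\}^n$, an edge $ij$ is *monochromatic* if $s_i=s_j$. A graph is bipartite exactly when some $s$ leaves no edge monochromatic. In a *rooted forest*, each edge points from a child to its unique parent.

### C. Fundamental Results

**Proposition II.1** ([12], [13, Ch. VII]). *There is an absolute constant $C_0$ such that, for all integers $g\ge3$ and $\chi\ge2$, some graph on at most $\chi^{C_0g}$ vertices has girth greater than $g$ and chromatic number greater than $\chi$.*

A minimal subgraph with chromatic number greater than $\chi$ has minimum degree at least $\chi$. Put $c_0=1/(6C_0)$. Whenever $2\le\chi\le n^{c_0/K}$, there is therefore a graph $F_\chi$ on a subset of $\{1,\dots,n-1\}$ with

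$$\text{girth}>5K,\qquad\text{chromatic number}>\chi,\qquad\text{minimum degree}\ge\chi.\tag{1}$$

**Proposition II.2** ([14], [15]). *A rooted forest with distinct labels from $\mathcal V$ can be properly 3-colored by a deterministic algorithm in $O(\log^*n)$ rounds of communication between neighbors.*

**Proposition II.3** ([8]). *For each integer $\alpha\ge2$, a set of size $O(\alpha^2\log n)$ has $n$ subsets, none of which is contained in the union of $\alpha$ others.*

## III. Bias Estimated Consensus from Quantized Samples

Agent $i$ has a scalar position with $\ddot q_i=u_i$, and an unknown constant bias $b_i$. The sampling period and the quantization step are the units of time and length. Define the *displacements* and *offsets*

$$\xi_i(k)=q_i(k)-q_i(0),\qquad\theta_{ij}=q_i(0)-q_j(0)+b_i.$$

At sample $k=0,1,\dots$, agent $i$ obtains, for each neighbor $j$ in a graph $\mathcal G(k)$, the label $j$ and the reading

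$$y_{ij}(k)=\lfloor q_i(k)-q_j(k)+b_i\rfloor=\lfloor\theta_{ij}+\xi_i(k)-\xi_j(k)\rfloor.\tag{2}$$

An edge is *recurrent* if it is present at infinitely many samples.

**Assumption 1.** Whenever an edge appears, it stays for at least $K\ge4$ consecutive samples. The recurrent edges form a connected graph on $\mathcal V$. The union of all the graphs $\mathcal G(k)$ is non-bipartite.

**Assumption 2.** Each agent knows $n$, $K$, its label and its own velocity, and hence its displacement. After taking the readings at sample $k$, neighbors simultaneously exchange messages of arbitrary content. Agent $i$ then chooses an estimate $\hat b^i(k)$ of the vector $b$, and an arbitrary input on $[k,k+1)$.

In particular, an agent can reach any displacement and velocity at the next sample.

A *deterministic controller* is any family of maps from the agents' data to their messages, estimates and inputs. We take these maps to be defined for all data, physically possible or not. A *scenario* consists of initial states, biases, and a graph sequence satisfying Assumption 1. A *randomized controller* is a deterministic one drawn at random, independently of the scenario.

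**Definition 1.** The *residual* of a run is

$$\mathcal R=\limsup_{k\to\infty}\ \max_i\big\|\big(q(k),\,\hat b^i(k)-b\big)\big\|.$$

Let $E(n,K)$ be the infimum, over deterministic controllers, of the supremum of $\mathcal R$ over scenarios. Define $E_r(n,K)\le E(n,K)$ in the same way for randomized controllers and the expectation of $\mathcal R$.

The role of odd cycles, known from [2], is expressed by the following substitution. For a sign vector $s$,

$$(q(0),b)\mapsto\Big(q(0)-\frac\epsilon2s,\ b+\epsilon s\Big)\quad\text{gives}\quad\theta_{ij}\mapsto\theta_{ij}+\frac\epsilon2(s_i+s_j).\tag{3}$$

Only monochromatic edges can detect this change. If $s$ takes both signs, the change has seminorm $|\epsilon|$.

## IV. Control Law Design

### A. Bias Estimation

Put $\ell=\lfloor K/4\rfloor$. A *batch routine* runs on a fixed graph $\mathcal B$ for $\ell$ rounds. In each round the agents choose displacements, take readings and exchange messages. The readings confine each offset on $\mathcal B$ to an interval of length at most one.

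The routine has *resolution* $\rho$ if the following holds for all graphs $\mathcal B$, offsets and sign vectors $s$. Whenever $\mathcal B$ has a monochromatic edge, some offset of a monochromatic edge is confined to an interval of length at most $\rho$. For a randomized routine, we require this of the expected length of the shortest such interval.

We will use *bisection*. If $\theta_{ij}\in[a,a+h)$ with $h\le1$, one reading with $\xi_j=0$ and $\xi_i=-(a+h/2)$ halves the interval.

**Lemma IV.1.** *A deterministic routine of resolution $\rho$ gives $E\le\rho/2$. A randomized one gives $E_r\le\rho/2$.*

*Proof.* Fix $\eta>0$. The controller uses the even and odd samples for different purposes.

*Even samples.* Divide time into slots of $2\ell$ samples. The edges that appear for the first time in a given slot form a *batch*. Since $K\ge4\ell$, all of them are present throughout the next slot. Their endpoints run the routine on the batch during the $\ell$ even samples of that slot. Only finitely many batches are nonempty.

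*Odd samples.* Every edge is assigned one initial reading and enough bisections to confine both of its offsets to intervals of length $\eta$. It is *unfinished* until these have been performed. Order the edges lexicographically. At each even sample, a present unfinished edge is selected if it precedes all adjacent edges that are present and unfinished. Both endpoints can decide this from that sample's messages, and the selected edges form a matching. Each selected edge attempts its next step at the following odd sample, and succeeds if it is still present.

Every recurrent edge is eventually finished. Otherwise, consider the first recurrent edge that is not. From some time on, every earlier edge is either finished or absent forever. By the dwell time, our edge is present infinitely often at both an even sample and the next one. It then succeeds infinitely often, a contradiction. Hence all attempts stop after a finite time.

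*Estimation.* The agents record the readings and displacements of all batch rounds and successful steps, and forward all records at every sample. There are finitely many records. By recurrent connectivity, all agents eventually hold the same complete list.

Each agent considers the set of pairs $(q(0),b)$ consistent with its list. By a common rule, it picks a pair $(\hat q,\hat b)$ whose worst seminorm distance to this set is within $\eta$ of the infimum. It picks zero if the infimum is infinite. It outputs $\hat b$ and, whenever it is not probing, steers to rest at $\xi_i=-\hat q_i$. All agents thus stop in finite time, with

$$\mathcal R=\|(q(0)-\hat q,\ b-\hat b)\|.$$

*Accuracy.* Take a spanning tree of recurrent edges, and let $s$ be its proper two-coloring. Let $(\delta q,\delta b)$ be the difference between a consistent pair and the true one. In both directions of each tree edge,

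$$|\delta q_i-\delta q_j+\delta b_i|\le\eta.$$

Adding the two directions gives $|\delta b_i+\delta b_j|\le2\eta$. Put $\epsilon=s_1\delta b_1$. Summing along tree paths gives, for all $i,j$,

$$\delta b_i=\epsilon s_i+O(n\eta),\qquad\delta q_i-\delta q_j=-\frac\epsilon2(s_i-s_j)+O(n^2\eta).$$

The offset of any monochromatic edge $ij$ therefore changes by $\epsilon s_i+O(n^2\eta)$.

The union graph is non-bipartite, so some batch contains a monochromatic edge. The routine then confines $\epsilon$ to an interval of length $\rho+O(n^2\eta)$. Applying (3) with the midpoint of this interval gives a pair within $\rho/2+O(n^2\eta)$ of every consistent pair. Hence $\mathcal R\le\rho/2+O(n^2\eta)$, and $\eta$ was arbitrary.

In the randomized case, the tree and the batch do not depend on the random choices, and we take expectations. ∎

### B. Thinning a Batch

**Lemma IV.2.** *Let $r\ge2$ be an integer and $\alpha=\lceil16n^{2/r}\rceil$. In $O(r+\log^*n)$ rounds on any graph $\mathcal B$, the agents can deterministically compute:*

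1. *a subgraph $\mathcal H$ that has a monochromatic edge for every $s$ for which $\mathcal B$ has one;*
2. *a partition of the edges of $\mathcal H$ into at most $\alpha$ rooted forests, each properly 3-colored;*
3. *a proper coloring of $\mathcal H$ with $O(\alpha^2\log n)$ colors.*

*Proof.* Delete every edge that is lexicographically last on some even cycle of $\mathcal B$ of length at most $2r$. This takes $O(r)$ rounds. Let $\mathcal H$ be the remaining graph.

The ends of a deleted edge are joined by an odd path of earlier edges. If the deleted edge is monochromatic, so is an edge of that path. The first monochromatic edge of $\mathcal B$ therefore survives, which proves item 1.

The graph $\mathcal H$ has no even cycle of length at most $2r$. A subgraph of average degree $D$ contains a bipartite subgraph of minimum degree at least $D/4$, and this has girth greater than $2r$. If $D>4$, counting paths of length $r$ from one vertex gives $(D/4-1)^r\le n$. Hence $D\le8n^{1/r}$ in all cases.

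Now repeatedly remove, simultaneously, all vertices with at most $\alpha$ remaining neighbors. Each step leaves at most a fraction $n^{-1/r}/2$ of the vertices, so none remain after $r$ steps. Orient each edge away from the endpoint removed first, breaking ties by label. This orientation is acyclic and has out-degrees at most $\alpha$.

Each agent numbers its outgoing edges. Edges with the same number form a rooted forest. Applying Proposition II.2 to these forests in parallel gives item 2.

For item 3, assign the subsets of Proposition II.3 to the labels. Each agent takes as its color an element of its own subset that lies in no out-neighbor's subset. ∎

### C. Probing Sequences

To probe all edges of $\mathcal H$ at once, we need many displacement sequences whose pairwise differences sweep a quantization cell. Alon and Alweiss [16] study such families, building on [17]. Their argument examines the first and last places where two words differ. The auxiliary lemma below examines extreme places in many directions, taken from Behrend's sphere [18].

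**Lemma IV.3.** *For every large integer $M$, there are an integer $p\ge M\exp(-C\sqrt{\log M}\log\log M)$ and at least $2^{M/8}$ vectors in $\mathbb R^M$ with the following property. For each $a\in\{1,\dots,p\}$, the difference of any two distinct vectors has a coordinate equal to $a/p$ or $-a/p$.*

*Proof.* Put $d=\lfloor\sqrt{\log M}\rfloor$ and $L=\lfloor M^{1/d}/(d+1)\rfloor$. For large $M$ we have $L\ge d$, so

$$(dL)^d\ge M(1+1/d)^{-d}(1+1/L)^{-d}\ge M/8.$$

The squared norm takes at most $dL^2$ values on $\{0,\dots,L-1\}^d$. This cube therefore contains distinct points $g_1,\dots,g_p$ of equal norm, where

$$p\ge\frac{L^d}{dL^2}\ge\frac{M}{8d^{d+1}L^2}.$$

Since $L\le M^{1/d}$, this is the required bound on $p$.

For each set $A\subseteq\{0,\dots,dL-1\}^d$, define

$$x_A(t)=\sum_{a=1}^p\frac ap\,\mathbf 1[t-g_a\in A],\qquad t\in\{0,\dots,(d+1)L-1\}^d.$$

There are at most $M$ coordinates, and we pad with zeros.

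Given $A\ne A'$ and $a$, let $t_0$ maximize $\langle\cdot,g_a\rangle$ on the symmetric difference $A\triangle A'$. Put $t=t_0+g_a$. For $a'\ne a$, equality of norms gives $\langle g_a-g_{a'},g_a\rangle>0$, so $t-g_{a'}\notin A\triangle A'$. Only the term $a$ contributes to $x_A(t)-x_{A'}(t)$, which equals $\pm a/p$. ∎

**Theorem IV.1.** *Under Assumptions 1 and 2, $E\le1/2$ and $E_r\le4/K$. If $K\ge C\sqrt{\log n}$, then also*

$$E\le\frac1K\exp\big(C\sqrt{\log K}\log\log K\big),\tag{4}$$

$$E\le\exp\big(-cKn^{-C/K}\big).\tag{5}$$

*Proof.* By Lemma IV.1, it suffices to give batch routines. A single reading has resolution one, so $E\le1/2$.

Next, let every agent draw an independent uniform displacement from $[0,1)$ in every round. On any edge, the fractional parts $U_1,\dots,U_\ell$ of $\theta_{ij}+\xi_i-\xi_j$ are independent and uniform. The remaining interval has length $\min_kU_k+\min_k(1-U_k)$, whose mean is $2/(\ell+1)$. Hence $E_r\le1/(\ell+1)\le4/K$.

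For (4) and (5), first apply Lemma IV.2 with $r=\lfloor c\ell\rfloor$, holding all displacements at zero. For a small $c$ and a large $C$, this takes at most $\ell/2$ rounds. By item 1 of that lemma, it suffices to resolve one offset of every edge of $\mathcal H$.

For (4), put $M=\lfloor\ell/4\rfloor$. The binary logarithm of the number of colors in item 3 is

$$O\Big(\frac{\log n}K+\log\log n+1\Big).$$

This is at most $M/8$ when $K\ge C\sqrt{\log n}$ and $C$ is large. Assign distinct vectors from Lemma IV.3 to the colors. Each agent follows its vector for $M$ rounds, and then the negative of its vector. On every edge of $\mathcal H$, the relative displacement takes all the values $1/p,2/p,\dots,1$. The resolution is therefore $1/p$.

For (5), allot $\lfloor\ell/(6\alpha)\rfloor$ rounds to each pair consisting of a forest and one of its three colors. In these rounds, agents of that color bisect the offset towards their parent in that forest. All other agents hold zero displacement, and this includes the parents concerned. The resolution is at most $2\cdot2^{-\ell/(6\alpha)}$. Since $\alpha\le17n^{C/K}$, we obtain (5). ∎

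## V. Lower Bounds on the Residual

Let $F$ be a graph as in (1). Assign arbitrary real numbers $\theta_{ij}$ to its ordered pairs of adjacent vertices. The *virtual run* of a deterministic controller starts the agents at rest and uses the graph $F$ for $K$ samples. Its readings are given by the last expression in (2). The numbers $\theta_{ij}$ need not arise from any positions and biases.

**Definition 2.** An edge $vw$ is *$\epsilon$-hidden* in a virtual run if adding $\epsilon$ to both $\theta_{vw}$ and $\theta_{wv}$ changes none of the readings.

The next lemma converts a hidden edge into two physical scenarios that the agents cannot distinguish.

**Lemma V.1.** *Given $F$, $\theta$, an edge $vw$ and $\epsilon>0$, there are two scenarios with the following property. Every deterministic controller for which $vw$ is $\epsilon$-hidden has residuals in these scenarios that sum to at least $\epsilon$.*

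*Proof.* Let $\mathcal T$ consist of the edges of $F$ with an endpoint at distance less than $2K$ from $\{v,w\}$. Since the girth exceeds $4K+1$, this is a tree. Since $F$ has minimum degree at least two, the two components of $\mathcal T-vw$ contain vertices $v'$ and $w'$ at distance $2K$ from $v$ and $w$, respectively.

Join agent $n$ to $v'$, to $w'$, and to every other agent outside $\mathcal T$. The resulting graph $\mathcal G_0$ is connected. It has exactly one cycle, which passes through $vw$ and has odd length $4K+3$. Use $\mathcal G_0$ for $k<K$, and the spanning tree $\mathcal G_0-vw$ afterwards. This sequence satisfies Assumption 1.

The prescribed offsets can be realized on $\mathcal T$. Start from $q_v(0)=b_v=0$. On passing from $i$ to a new neighbor $j$, set

$$q_j(0)=q_i(0)+b_i-\theta_{ij},\qquad b_j=\theta_{ji}-q_j(0)+q_i(0).$$

Give the remaining agents zero positions and biases, and start all agents at rest. This is the first scenario.

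Let $s$ be the proper two-coloring of $\mathcal G_0-vw$ with $s_v=s_w=1$. The second scenario is obtained from the first by (3). Among the offsets of $\mathcal G_0$, only $\theta_{vw}$ and $\theta_{wv}$ change, and each increases by $\epsilon$.

While the graph is fixed, the data of an agent after sample $k$ are determined by the labelled edges with an endpoint within distance $2k+1$ of it, and by their offsets. This is clear for $k=0$. Each further sample adds at most two to the radius, because a neighbor's new reading depends on a displacement two links away. Consequently, $\xi_v(k)$ and $\xi_w(k)$ for $k<K$ are the same in the first scenario as in the virtual run.

We now show by induction that the two scenarios give identical data at all times. Identical past data give identical displacements. Readings on edges other than $vw$ then agree because their offsets agree. Readings on $vw$ occur only for $k<K$, and agree because the edge is hidden.

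The displacements and estimates thus coincide forever. The biases, and the relative positions of oppositely colored agents, differ by $\epsilon$ between the scenarios. The triangle inequality completes the proof. ∎

**Theorem V.1.** *Let Assumptions 1 and 2 hold, and let $p$ be an integer.*

1. *If $p\ge3$ and $p^K\le n^{c_0/K}$, then $E\ge\frac12-\frac1p$.*
2. *If $p\ge2$ and $p^2\le n^{c_0/K}$, then $E_r\ge\frac1{32p}\,3^{-18K/p}$.*
3. *In all cases, $E_r\ge\frac18\,3^{-K}$.*

*Proof.* **Item 1.** Take $F=F_\chi$ with $\chi=p^K$, and set every offset to $1/p$. In the virtual run, color agent $i$ by

$$\big(\lfloor p\,\xi_i(k)\rfloor\bmod p\big)_{0\le k<K}.$$

There are at most $\chi$ colors, so two neighbors $v,w$ receive the same color. At every sample, $\xi_v-\xi_w$ is then at distance less than $1/p$ from an integer. Both numbers $1/p\pm(\xi_v-\xi_w)$ have fractional part in $(0,2/p)$. Hence $vw$ is $(1-2/p)$-hidden, and Lemma V.1 applies.

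**Item 2.** Take $F=F_\chi$ with $\chi=p^2$. Let it have $N$ vertices and $m\ge Np^2/2$ edges. For each edge $e=ij$, we use offsets

$$\theta_{ij}=\theta_{ji}=\frac{\gamma_e+\phi_e}p,\qquad\gamma_e\in\{0,\dots,p-1\},\quad\phi_e\in[0,1).$$

Say that a displacement vector $x$ *hits* $e$ if one of the two intervals

$$\Big[\frac{\gamma_e}p,\frac{\gamma_e+1}p\Big]\pm(x_i-x_j)$$

contains an integer. If $x$ does not hit $e$, the two readings on $e$ do not depend on $\phi_e$. If it does, they divide the range of $\phi_e$ into at most three intervals.

We first choose $\gamma$ so that every $x$ hits few edges. Put $\bar x_i=\lfloor px_i\rfloor\bmod p$. A hit implies that, for one choice of sign,

$$\gamma_e\pm(\bar x_i-\bar x_j)\equiv0\ \text{ or }-1\pmod p.\tag{6}$$

Fix $\bar x$, and draw the $\gamma_e$ independently and uniformly. Each edge satisfies (6) with probability at most $4/p$. The number $X$ of such edges therefore has $\mathbb E\exp(X)\le\exp(7m/p)$, and so

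$$\Pr(X\ge9m/p)\le\exp(-2m/p)\le\exp(-Np)<p^{-N}.$$

There are $p^N$ vectors $\bar x$. By a union bound, we can fix $\gamma$ so that every $x$ hits fewer than $9m/p$ edges.

Now fix a deterministic controller. Draw the $\phi_e$ independently and uniformly, and independently draw a uniform edge $f$. Every virtual run contains at most $9Km/p$ hits. With probability at least $1/2$, the edge $f$ is therefore hit at most $B=\lfloor18K/p\rfloor$ times.

Condition on $f$ and on all $\phi_e$ with $e\ne f$. The values of $\phi_f$ that produce a given history of readings form an interval. Indeed, the history fixes the next displacements, and these split the current interval into at most three subintervals. A split occurs only when $f$ is hit. Hence at most $3^B$ complete histories have at most $B$ hits on $f$.

Put $\epsilon=3^{-B}/(4p)$. The edge $f$ is $\epsilon$-hidden whenever $\phi_f$ and $\phi_f+p\epsilon$ lie in the same interval. Within each interval, this fails on a set of measure at most $p\epsilon$. Thus $f$ is $\epsilon$-hidden with probability at least

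$$\frac12-3^Bp\epsilon=\frac14.$$

For a randomized controller, average this bound over its random choices. Some fixed $\phi$ and $f$ then make $f$ an $\epsilon$-hidden edge with probability at least $1/4$. The scenarios of Lemma V.1 do not depend on the controller, so their expected residuals sum to at least $\epsilon/4$. Hence $E_r\ge\epsilon/8$.

**Item 3.** Take a connected graph whose only cycle is a triangle, and delete an edge $vw$ of the triangle at sample $K$. Let $s$ properly color the remaining tree, with $s_v=s_w=1$. For $\phi\in[0,1)$, start the agents at rest with $(q(0),b)=(-\phi s/2,\phi s)$.

The two offsets of $vw$ equal $\phi$, and those of the other edges vanish. As above, a deterministic controller divides $[0,1)$ into at most $3^K$ intervals on which all data agree. Put $\epsilon=3^{-K}/2$. For a set of $\phi$ of measure at least $1/2$, the scenarios $\phi$ and $\phi+\epsilon$ are indistinguishable. Averaging as in item 2 gives $E_r\ge\epsilon/4$. ∎

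**Remark V.1.** Every graph sequence used here is connected at all times, constant and non-bipartite on an initial window, and a fixed tree afterwards. It thus meets the connectivity assumption and the non-bipartite window condition of [1]. The proofs also bound the consensus error and the bias error separately, so giving up one objective does not remove the limit on the other.

## VI. Dwell Time Thresholds

We can now state the main result.

**Theorem VI.1.** *There are absolute constants $c,C>0$ such that the following hold under Assumptions 1 and 2, for all $n\ge C$ and $K\ge4$.*

*(a) If $K\le c\sqrt{\log n}$, then $\frac14\le E\le\frac12$.*

*(b) If $K\le c\log n/\log\log n$, then $\frac cK\le E_r\le\frac4K$. If in addition $K\ge C\sqrt{\log n}$, then*

$$\frac cK\le E\le\frac1K\exp\big(C\sqrt{\log K}\log\log K\big).$$

*(c) If $K\ge C\log n/\log\log n$, then*

$$\frac1{32}\exp\big(-41Kn^{-c/K}\big)\le E_r\le E\le\exp\big(-cKn^{-C/K}\big).$$

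*Proof.* All upper bounds are in Theorem IV.1.

For (a), use Theorem V.1(1) with $p=4$. For (b), use Theorem V.1(2) with $p=18K$. Its hypothesis, $2K\log(18K)\le c_0\log n$, holds for small $c$ and large $n$.

For (c), put $P=n^{c_0/(2K)}$. For large $C$ we have $P^2\le\sqrt{\log n}\le K$. If $P\ge2$, use Theorem V.1(2) with $p=\lfloor P\rfloor\ge P/2$. Then

$$\log p\le\frac KP,\qquad\frac{18K\log3}p\le\frac{40K}P,$$

so $E_r\ge\frac1{32}\exp(-41K/P)$. If $P<2$, the same bound follows from Theorem V.1(3). Finally, take $c\le c_0/2$. ∎

The second threshold is abrupt as well. Once $K$ is a sufficiently large multiple of $\log n/\log\log n$, we have $n^{C/K}\le K^{2/3}$. The error then falls from the order $1/K$ of part (b) to at most $\exp(-cK^{1/3})$.

**Corollary VI.1.** *Under Assumptions 1 and 2, let $n\to\infty$.*

1. *For each fixed $\varepsilon\in(0,1/2)$, the least $K$ with $E(n,K)\le\varepsilon$ is $\Theta(\sqrt{\log n})$. In contrast, $E_r\le\varepsilon$ for every $n$ once $K\ge4/\varepsilon$.*
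2. *If $K=\Omega(\log n)$, then $E$ and $E_r$ are $\exp(-\Theta(K))$. If $K\to\infty$ and $K=o(\log n)$, then both are $\exp(-o(K))$.*

*Proof.* For item 1, use Theorem IV.1, and Theorem V.1(1) with a fixed $p$ such that $1/2-1/p>\varepsilon$.

The first claim of item 2 follows from Theorem VI.1(c). For the second, Theorem V.1(2) eventually applies with every fixed $p$. This gives $\limsup K^{-1}\log(1/E_r)\le18(\log3)/p$, and $p$ is arbitrary. ∎

**Remark VI.1.** The thresholds arise from the combination of unknown bias and a transient odd cycle. Suppose that the recurrent graph is non-bipartite, or that the biases are known. Then the odd samples in Lemma IV.1 already force $\epsilon=O(n^2\eta)$. In either case, any prescribed accuracy is attainable with $K=4$, for every $n$.

## VII. Conclusion

With sampled and quantized sensors, the finite excitation window of [1] must grow with the size of the network if a deterministic controller is to guarantee an error below half a quantization step. The required length is of order $\sqrt{\log n}$. Even with randomization, feedback gains only a constant factor over dither until the window is of order $\log n/\log\log n$. These limits concern digital measurements and do not conflict with exact convergence under ideal sensing.

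The results are asymptotic, and the constants have not been optimized. The factor $K^{o(1)}$ in the deterministic middle regime remains open. The lower bounds automatically cover controllers with bounded inputs, memory or messages. The upper bounds have not been proved under such restrictions, or under measurement noise.
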